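# Spurious Communities in Uniform Random Multigraphs with Fixed Degree Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what modularity maximization finds in a uniformly random multigraph with a given degree sequence. Suppose there are $n$ nodes and $m$ edges, and that $n$ and the maximum degree are both $o(m)$. The configuration model then has vanishing modularity, but the uniform model need not. We give necessary and sufficient conditions on the degrees for its Newman–Girvan modularity to tend to $0$, and for it to tend to $1$. For Zipf-distributed degrees the limit is $3/4$. In contrast, modularity computed with Chodrow's estimator of the expected adjacency matrix always tends to $0$. These results follow from a cut-norm concentration bound around that estimator, which holds for every degree sequence and is optimal up to a logarithmic factor.

## 1. Introduction

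Records of repeated contact, correspondence or collaboration are naturally stored as multigraphs. A common way to analyze them is to search for communities by maximizing modularity [14]. A large maximum is read as evidence of structure that the degrees do not explain. This reading presumes that a random multigraph with the same degrees would score near zero.

One natural meaning of "random" is the uniform distribution $\eta_{\mathbf d}$ on the set $\mathcal G_{\mathbf d}$ of loopless multigraphs with degree sequence $\mathbf d$ [6]. Chodrow [4] found that the Chung–Lu formula $d_id_j/2m$, on which standard modularity is built, can estimate the mean of this distribution poorly. He derived a different estimator $\hat{\boldsymbol\Omega}$ and showed that substituting it changes the communities found in contact data. We ask the corresponding control question: *what does each objective report when the data are themselves a sample from $\eta_{\mathbf d}$?*

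We first set notation. We take $d_1\ge\dots\ge d_n\ge1$ with $n\geq 3$ and $\sum_i d_i=2m$, and assume $\mathcal G_{\mathbf d}\neq\emptyset$. The adjacency matrix of a sample from $\eta_{\mathbf d}$ is $\mathbf W$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. Minimum and maximum are written $\wedge$ and $\vee$. Our small parameter is
$$\varepsilon=\frac{n+d_1}{m}.$$

Sparse random graphs have positive modularity because of fluctuations [8]. This effect disappears as the mean degree grows in Erdős–Rényi graphs [12], in a broad class of Chung–Lu graphs [1], and under preferential attachment [16]. Garlaschelli and Loffredo [7] pointed out a different effect: standard modularity is biased in maximum-entropy ensembles with independent weighted edges. Theirs is the closest precedent for our question. To our knowledge, neither the limiting size of the maximized modularity nor the conditions under which it vanishes have been determined, for those ensembles or for $\eta_{\mathbf d}$.

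An answer requires a law of large numbers for $\mathbf W$. For contingency tables, Barvinok [2] proved concentration around a maximum-entropy "typical table" when the margins are smooth. Lyu and Mukherjee [11] proved cut-norm concentration when the entries of that table are bounded above and below. Mehrdad [13] treated simple graphs without such bounds, provided the mean degree grows somewhat faster than $\log n$.

These arguments make one global comparison with independent entries, at a cost at least exponential in $n$. That is too coarse for heavy-tailed multigraphs. Under Zipf's law, about $n^{1/4}$ nodes carry a quarter of the total degree, and they span only about $\sqrt n$ pairs.

We instead compare one scale at a time, and use a dimension-free Lipschitz property of $\hat{\boldsymbol\Omega}$ to prevent errors from compounding. For every degree sequence, we show that $\mathbf W$ is within expected cut-norm distance $Cm\sqrt{\varepsilon\log(2+1/\varepsilon)}$ of $\hat{\boldsymbol\Omega}$. Chodrow's modularity therefore vanishes on null data whenever $\varepsilon\to0$.

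Standard modularity behaves differently. Draw nodes $I$ and $J$ independently, with probabilities proportional to degree, and put
$$\Gamma=\left|\log\frac{\sqrt{2m}+d_I}{\sqrt{2m}+d_J}\right|.\tag{1.1}$$
When $\varepsilon\to 0$, the standard modularity of $\mathbf W$ tends to $0$ exactly when $\Gamma\to0$, and to $1$ exactly when $\Gamma\to\infty$. For the Zipf degree distribution used as a test case in [4], it tends to $3/4$.

### 1.1. Outline

Section 2 defines the estimator and the two objectives. Section 3 proves the Lipschitz property, and Section 4 the concentration bound. In Section 5 we describe a latent geometry of $\hat{\boldsymbol\Omega}$, derive the limit theorems, and determine how close to $1$ the modularity can come. Section 6 discusses open questions. Two auxiliary proofs appear in the appendices.

## 2. Null Expectations and Modularity

### 2.1. The Estimator

The row-sum vectors of nonnegative symmetric matrices with zero diagonal form the cone
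$$\mathcal K_n=\Big\{\mathbf d\in\mathbb R^n:0\le d_i\le\tfrac12\textstyle\sum_jd_j\text{ for all } i\Big\}.$$

**Definition 2.1.** For $\mathbf d\in\mathcal K_n$, let $\hat{\boldsymbol\Omega}(\mathbf d)$ be the matrix of this kind, with row sums $\mathbf d$, whose entries $z_{ij}$ maximize the strictly concave function
$$H=\sum_{i<j}\big[(1+z_{ij})\log(1+z_{ij})-z_{ij}\log z_{ij}\big].$$

This is the symmetric version of the typical table; see [2, 10]. Suppose $\mathbf d$ is interior to $\mathcal K_n$. Then some feasible matrix is positive off the diagonal. So is the maximizer, because $H$ has infinite slope at $0$. The Lagrange conditions, which are also sufficient, give $\mathbf x>0$ with
$$z_{ij}=z(x_i,x_j),\qquad z(x,y)=\frac{xy}{1-xy}.\tag{2.1}$$
Setting $\beta_i=x_i\sum_jx_j$ gives $x_ix_j=\beta_i\beta_j/\sum_k\beta_k$. Thus the row-sum constraints are the estimating equations of [4], and $\hat{\boldsymbol\Omega}$ is Chodrow's estimator.

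The difference $d_i-d_j=\sum_{k\ne i,j}(z_{ik}-z_{jk})$ has the sign of $x_i-x_j$. For sorted $\mathbf d$ we therefore have $x_1\ge\dots\ge x_n$. Since $x_1x_2<1$, only $x_1$ can be $1$ or larger.

For $j\ge2$ we write $z_{jj}=z(x_j,x_j)$ and $u_j=x_j/(1-x_j)$, although the diagonal of $\hat{\boldsymbol\Omega}$ remains zero. Monotonicity gives
$$z_{jj}\le\frac{d_j}{j-1},\qquad z_{ij}\le u_j\le1+2z_{jj}\qquad(i,j\ge2),\tag{2.2}$$
$$1-x_j\le1-x_ix_j\le2(1-x_j)\qquad(2\le i\le j).\tag{2.3}$$

### 2.2. Two Objectives

For a matrix $\mathbf A$, let $\mathbf A(S,T)=\sum_{i\in S,j\in T}a_{ij}$ and $\|\mathbf A\|_1=\sum_{i,j}|a_{ij}|$. Let
$$\|\mathbf A\|=\max_{\mathbf v,\mathbf v'\in\{\pm1\}^n}\mathbf v^T\mathbf A\mathbf v',$$
which is within a factor of $4$ of the cut norm.

**Definition 2.2.** The *modularity* of a nonzero, nonnegative symmetric matrix is
$$q(\mathbf A)=\max_{\mathcal P}\sum_{S\in\mathcal P}\left[\frac{\mathbf A(S,S)}{\|\mathbf A\|_1}-\frac{\mathbf A(S,[n])^2}{\|\mathbf A\|_1^2}\right],$$
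where $\mathcal P$ ranges over partitions of the nodes. The *standard* and *corrected* modularities of $\mathbf W$ are
$$q^0=q(\mathbf W),\qquad q^1=\frac1{2m}\max_{\mathcal P}\sum_{S\in\mathcal P}(\mathbf W-\hat{\boldsymbol\Omega})(S,S).$$

In [4] the Chung–Lu matrix has zero diagonal. That convention shifts $q^0$ by at most $\varepsilon$.

Give each part of $\mathcal P$ an independent random sign, and let $\mathbf v$ list the signs of the nodes. Then $\sum_S\mathbf A(S,S)=\mathbb E[\mathbf v^T\mathbf A\mathbf v]$. Since $\mathbf W$ and $\hat{\boldsymbol\Omega}$ have the same row sums,
$$0\le q^1\le\frac{\|\mathbf W-\hat{\boldsymbol\Omega}\|}{2m},\qquad|q^0-q(\hat{\boldsymbol\Omega})|\le\frac{\|\mathbf W-\hat{\boldsymbol\Omega}\|}{2m}.\tag{2.4}$$

Our benchmark is the loopless configuration model, a uniform matching of stubs conditioned to have no loops. Appendix A gives the standard argument for the following bound.

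**Proposition 2.3.** *The loopless configuration model has expected modularity at most $C\sqrt\varepsilon$.*

## 3. Stability of $\hat{\boldsymbol\Omega}$

Lyu and Mukherjee [11] proved Lipschitz continuity of typical tables under bounds on their entries. Here no such bounds are needed.

**Theorem 3.1.** *For all $n\ge3$ and $\mathbf d,\mathbf d'\in\mathcal K_n$,*
$$\|\hat{\boldsymbol\Omega}(\mathbf d)-\hat{\boldsymbol\Omega}(\mathbf d')\|_1\le C\|\mathbf d-\mathbf d'\|_1.$$

*Proof.* We first work at a sorted interior point. Let $s_{ij}=x_ix_j/(1-x_ix_j)^2$. Moving $\log\mathbf x$ with velocity $\boldsymbol\phi$ produces the velocities
$$\dot z_{ij}=s_{ij}(\phi_i+\phi_j),\qquad\dot d_i=\sum_{j\ne i}\dot z_{ij}.$$
The Jacobian of $\log\mathbf x\mapsto\mathbf d$ has the positive-definite quadratic form $\sum_{i<j}s_{ij}(\phi_i+\phi_j)^2$. Hence $\hat{\boldsymbol\Omega}$ is smooth on the interior of $\mathcal K_n$. We show that $\|\dot{\mathbf d}\|_1=1$ implies $\sum_{i<j}|\dot z_{ij}|\le C$.

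*Step 1: a single row.* Let $F:\mathbb R\to[-1,1]$ be odd and nondecreasing. Then $(F(\phi_i)+F(\phi_j))\dot z_{ij}\ge0$, so
$$\sum_{i<j}|F(\phi_i)+F(\phi_j)|\,|\dot z_{ij}|=\sum_iF(\phi_i)\dot d_i\le1.$$
Fix a node $k$ and take $F(t)=\frac12\operatorname{sgn}(t)\big(\mathbb 1_{|t|>|\phi_k|}+\mathbb 1_{|t|\ge|\phi_k|}\big)$. Then $|F(\phi_k)+F(\phi_j)|\ge\frac12$ unless $\dot z_{kj}=0$. Therefore
$$\sum_{j\ne k}|\dot z_{kj}|\le2\qquad\text{for every }k.\tag{3.1}$$

*Step 2: the diagonal.* We claim that $\sum_{i\ge3}s_{ii}|\phi_i|\le8$. By symmetry assume $\phi_1\ge0$. Since $s_{ii}\le s_{kl}$ for $k<l\le i$, we have $s_{ii}|\phi_i|\le|\dot z_{1i}|+s_{ii}\phi_1$.

Let $T=\{i\ge2:\phi_i\le-\phi_1/2\}$, and let $t$ be its least element if it is nonempty. For $i\ge3$ there are three cases.

- If $i\notin T$, then $s_{ii}\phi_1\le2|\dot z_{1i}|$.
- If $i\in T$ and $i>t$, then $s_{ii}\phi_1\le|\dot z_{ti}|$.
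- If $i=t$, then $2\notin T$ and $s_{ii}\phi_1\le2|\dot z_{12}|$.

Summing and using (3.1) proves the claim.

*Step 3: the remaining rows.* Let $\mathbf S=(s_{ij})_{i,j\ge3}$, diagonal included. Let $\mathbf D$ be the diagonal matrix of its row sums, put $\mathbf P=\mathbf D^{-1}\mathbf S$, and restrict $\boldsymbol\phi$ to these indices. The vector $(\mathbf D+\mathbf S)\boldsymbol\phi=(\mathbf I+\mathbf P^T)\mathbf D\boldsymbol\phi$ has entries
$$\dot d_i-\dot z_{1i}-\dot z_{2i}+2s_{ii}\phi_i,$$
so its $\ell^1$ norm is at most $21$. Also $\sum_{3\le i<j}|\dot z_{ij}|\le\|\mathbf D\boldsymbol\phi\|_1$. It remains to bound $\|(\mathbf I+\mathbf P)^{-1}\|_{\infty\to\infty}$. As in the zero–two law for Markov operators [15], we do so by showing that $\mathbf P$ and $\mathbf P^2$ overlap.

The numbers $a_j=(1-x_j)^{-2}$ are nonincreasing. By (2.3), $\frac14\le s_{ij}/(x_ix_ja_{i\vee j})\le1$. Thus $p_{ik}$ is within a factor of $4$ of
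$$\bar p_{ik}=x_k\Big/\sum_{l\ge3}x_l\frac{a_{i\vee l}}{a_{i\vee k}}.$$
If $j$ lies weakly between $i$ and $k$, then $a_{j\vee l}/a_{j\vee k}\le a_{i\vee l}/a_{i\vee k}$. For $i\le j\le k$ this holds because the denominators agree. For $k\le j\le i$ it reads $1\wedge(a_l/a_j)\le1\wedge(a_l/a_i)$. Hence $\bar p_{jk}\ge\bar p_{ik}$, and $p_{jk}\ge p_{ik}/16$.

Draw $j$ and $k$ independently from row $i$ of $\mathbf P$. With probability at least $\frac12$, both are less than $i$ or both are at least $i$. By symmetry, $j$ lies weakly between $i$ and $k$ with probability at least $\frac14$. It follows that
$$\sum_k p_{ik}\wedge(\mathbf P^2)_{ik}\ge\frac1{64},\qquad\text{so}\qquad\|\mathbf P^2-\mathbf P\|_{\infty\to\infty}\le2-\frac1{32}.$$
The identity $2\mathbf I=(\mathbf P^2-\mathbf P)+(2\mathbf I-\mathbf P)(\mathbf I+\mathbf P)$ now gives $\|\mathbf v\|_\infty\le96\|(\mathbf I+\mathbf P)\mathbf v\|_\infty$ for all $\mathbf v$.

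Integrating along segments proves the theorem on the interior. For a boundary point $\mathbf d$, the point $\mathbf d+t\mathbf 1$ is interior when $t>0$. Adding $t/(n-1)$ to the off-diagonal entries of $\hat{\boldsymbol\Omega}(\mathbf d)$ gives a feasible matrix for it. So every limit point of $\hat{\boldsymbol\Omega}(\mathbf d+t\mathbf 1)$ as $t\downarrow0$ maximizes $H$, and equals $\hat{\boldsymbol\Omega}(\mathbf d)$. The bound passes to the limit. ∎

## 4. A Peeling Approach to Concentration

### 4.1. Comparison with Independent Edges

Let $N(\mathbf a)=|\mathcal G_{\mathbf a}|$, and define
$$L_0(\mathbf a)=\tfrac12\sum_ia_i,\qquad L_1(\mathbf a)=L_0(\mathbf a)-a_1,\qquad L_j(\mathbf a)=\sum_{i>j}a_i\quad(2\le j<n).$$
Here $L_0$ counts all edges, and $L_1$ counts the edges that avoid node $1$. The next lemma adapts the classical Schur-concavity of contingency table counts; see [5].

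**Lemma 4.1.** *Let $\mathbf a$ and $\mathbf d$ be degree sequences, with $\mathbf d$ sorted. If $L_j(\mathbf a)\le L_j(\mathbf d)$ for all $j$, then $N(\mathbf a)\le N(\mathbf d)$.*

*Proof.* Adding $L_0(\mathbf d)-L_0(\mathbf a)$ copies of the edge $\{1,2\}$ is injective and preserves $L_j$ for $j\ge1$. We may therefore assume that the totals agree. Then $\mathbf a$ majorizes $\mathbf d$. Up to relabeling, $\mathbf d$ is reached from $\mathbf a$ by moves that transfer one unit from some $a_i$ to some $a_j<a_i$.

Consider one such move. Fix $w_{ij}$, all entries avoiding $i$ and $j$, and the sums $c_k=w_{ik}+w_{jk}$. The number of completions is the coefficient of $t^{a_i-w_{ij}}$ in $\prod_{k\neq i,j}(1+t+\dots+t^{c_k})$. These coefficients are symmetric and unimodal about $(a_i+a_j)/2-w_{ij}$. The move therefore cannot decrease the count. ∎

We also need a persistence estimate, proved in Appendix B. Geometric variables take values in $\{0,1,\dots\}$.

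**Lemma 4.2.** *Let $Y_1,\dots,Y_k$ be independent geometric variables whose means are positive and within a factor $\alpha$ of one another. With probability at least $(2k\alpha)^{-C}$, every partial sum $Y_1+\dots+Y_t$ is at most its expectation.*

Let $\mathcal B$ consist of the pairs $\{1,j\}$ together with $\{2,3\}$. Let $\mathbf Y$ be the multigraph with independent geometric multiplicities of means $z_{ij}$. The comparison with $\mathbf Y$ goes back to [2, 3]. The device of discarding entries determined by the constraints also appears in [11].

**Proposition 4.3.** *Suppose $n\ge6$, $d_1<m$ and $d_n\ge d_1/n^2$. Put $\ell=\log(2+n\wedge\frac mn)$. For every event $\mathcal A$ that depends only on entries outside $\mathcal B$,*
$$\mathbb P(\mathbf W\in\mathcal A)\le e^{Cn\ell}\,\mathbb P(\mathbf Y\in\mathcal A).$$

*Proof.* Let $\theta_i=-\log x_i$. Then $\mathbb P(\mathbf Y=\mathbf y)=\kappa e^{-\boldsymbol\theta^T\deg\mathbf y}$ for a constant $\kappa$. So $\mathbf W$ has the law of $\mathbf Y$ given $\deg\mathbf Y=\mathbf d$.

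The entries outside $\mathcal B$, together with the degrees, determine the entries in $\mathcal B$. These take any specified values with probability at most $1/\Pi$, where $\Pi=\prod_{\{i,j\}\in\mathcal B}(1+z_{ij})$. It therefore suffices to prove
$$\mathbb P(\deg\mathbf Y=\mathbf d)\ge e^{-Cn\ell}/\Pi.\tag{4.1}$$

*Step 1: majorization.* Since $d_j/n\le z_{1j}\le d_j$, the means in the first row are within a factor $n^3$ of one another. The ratio $z(x,x_2)/z(x,x_n)$ is nondecreasing in $x\in(0,x_1]$. Evaluating it at $x_2$ and at $x_n$ gives
$$z_{22}/z_{nn}\le(z_{12}/z_{1n})^2\le n^6.$$
So the means outside the first row are within a factor $n^6$ of one another.

Form three lists of pairs. The first contains the pairs $\{1,j\}$, by decreasing $j$. The second contains all other pairs, by decreasing larger endpoint. The third contains those same pairs, by decreasing smaller endpoint. Each $L_j(\deg\mathbf Y)$ is a sum of partial sums along these lists. The three events supplied by Lemma 4.2 are decreasing, so Harris's inequality [9] shows that
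$$\mathcal E=\{L_j(\deg\mathbf Y)\le L_j(\mathbf d)\text{ for all }j\}$$
has probability $p\ge n^{-C}$.

*Step 2: weights.* The variable $\boldsymbol\theta^T\deg\mathbf Y=\sum_{i<j}y_{ij}\log(1+1/z_{ij})$ has independent nonnegative summands. Chernoff's method, with $e^{-s}\le1-s+s^2/2$, gives
$$\mathbb P\big(\boldsymbol\theta^T\deg\mathbf Y<\boldsymbol\theta^T\mathbf d-t\big)\le e^{-t^2/2\Psi},\qquad\Psi=\sum_{i<j}z_{ij}(1+2z_{ij})\log^2(1+1/z_{ij}).$$
Each term of $\Psi$ is at most $C$. Splitting at $z_{ij}=n^{-2}$ shows that it is also at most $C(z_{ij}\log^2n+1/n)$. Hence $\Psi\le C(n^2\wedge m\log^2n)$.

Choose $t=\sqrt{2\Psi\log(4/p)}$, so that the probability above is at most $p/4$. If $m\ge n^{3/2}$, then $t\le Cn\sqrt{\log n}$ and $\ell\geq\frac12\log n$. Otherwise $t\le Cn$. In both cases $t\le Cn\ell$.

*Step 3: counting.* There is a set $\mathcal D$ of at most $e^{Cn\ell}\Pi$ vectors such that $\mathbb P(\mathcal E,\ \deg\mathbf Y\notin\mathcal D)\le p/4$.

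If $m\le n^2$, take all $\binom{2m+n}n$ nonnegative integer vectors with sum at most $2m$.

If $m>n^2$, note that $\deg\mathbf Y$ is determined by $n$ integers: its coordinates $j\ge2$ and $L_1(\deg\mathbf Y)$. Their standard deviations are at most $\sqrt n(1+z_{1j})$ and $n(1+z_{23})$, respectively. Let each deviate from its mean by at most $\sqrt{4n/p}$ times this bound. This allows at most $n^{Cn}\Pi$ vectors, and Chebyshev's inequality bounds the failure probability by $p/4$.

Thus, with probability at least $p/2$, the vector $\mathbf a=\deg\mathbf Y$ lies in $\mathcal D$, satisfies the hypothesis of Lemma 4.1, and has $\boldsymbol\theta^T\mathbf a\ge\boldsymbol\theta^T\mathbf d-t$. Each such vector has probability
$$\kappa N(\mathbf a)e^{-\boldsymbol\theta^T\mathbf a}\le e^t\,\mathbb P(\deg\mathbf Y=\mathbf d).$$
Summing over $\mathcal D$ proves (4.1). ∎

### 4.2. Concentration of $\mathbf W$

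Proposition 4.3 controls the rows of the lower-degree half of the nodes. Our strategy is to delete those nodes and repeat.

**Theorem 4.4.** *For every degree sequence,*
$$\mathbb E\|\mathbf W-\hat{\boldsymbol\Omega}\|\le Cm\sqrt{\varepsilon\log(2+1/\varepsilon)}.$$

*Proof.* Let $\mathbf R=\mathbf W-\hat{\boldsymbol\Omega}$. For a set $U$ of at least three nodes, let $\mathbf R_{\rm out}$ be $\mathbf R$ with its $U\times U$ block set to zero. Let $\mathbf W_U$ and $\hat{\boldsymbol\Omega}_U$ be the principal submatrices on $U$, and let $\mathbf d^U$ be the degree sequence of $\mathbf W_U$.

Given all other entries, $\mathbf W_U$ is uniform on $\mathcal G_{\mathbf d^U}$. Likewise, $\hat{\boldsymbol\Omega}_U$ maximizes $H$ for its own row sums. Since the rows of $\mathbf R$ sum to zero, those row sums differ from $\mathbf d^U$ by at most $\|\mathbf R_{\rm out}\|$ in $\ell^1$. Theorem 3.1 gives
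$$\|\mathbf R\|\le\|\mathbf W_U-\hat{\boldsymbol\Omega}(\mathbf d^U)\|+C\|\mathbf R_{\rm out}\|.\tag{4.2}$$
The first term has coefficient $1$, so errors add under iteration.

Fix $m$ and $\Delta=d_1$. For $3\le k\le n$, let $F(k)$ be the largest value of $\mathbb E\|\mathbf R\|$ over degree sequences on $k$ nodes with at most $m$ edges and maximum degree at most $\Delta$. Zero degrees are allowed. For $k\le5$ we have $F(k)\le10\Delta$.

Let $k\ge6$, and let $\mathbf a$ be such a sequence, sorted. If $a_1=L_0(\mathbf a)$, there is only one feasible matrix, and $\mathbf R=0$. If $a_k<\Delta/k^2$, take $U=[k-1]$, so that $\|\mathbf R_{\rm out}\|\le4\Delta/k^2$.

In the remaining case Proposition 4.3 applies to $\mathbf a$, and we take $U=\{1,\dots,\lceil k/2\rceil\}$. Let $\mathbf R'$ be $\mathbf R_{\rm out}$ with its first row and column set to zero. The zero row sums give $\|\mathbf R_{\rm out}\|\le3\|\mathbf R'\|$. Moreover, $\mathbf R'$ involves no pair in $\mathcal B$.

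Nodes outside $U$ have degree at most $D=\Delta\wedge(4m/k)$. The means $z_{ij}$ occurring in $\mathbf R'$ therefore sum to at most $kD$. By (2.2), each is at most $4b$, where $b=1+D/k$.

A geometric variable $Y$ of mean $z$ satisfies $\log\mathbb Ee^{s(Y-z)}\le Cs^2z(1+z)$ for $|s|\le c/(1+z)$. Apply the resulting Bernstein bound to each of the $4^k$ pairs of sign vectors, and then apply Proposition 4.3. With $\ell=\log(2+k\wedge\frac mk)$, we obtain
$$\mathbb P\Big(\|\mathbf R'\|>C\big(\sqrt{kDb\,\tau}+b\tau\big)\Big)\le e^{Ck\ell-\tau}\qquad(\tau>0).$$
Integration gives
$$\mathbb E\|\mathbf R'\|\le C\big(k\sqrt{D\ell}+D\sqrt{k\ell}+k\ell+D\ell\big).$$
Since $k\le2m$, we have $\ell\le C(k\wedge\frac mk)$. The last bound is therefore at most $Cg(k)$, where
$$g(k)=\sqrt{mk\log(2+m/k)}+\Big(\Delta\wedge\frac mk\Big)\sqrt{k\log(2+k)}.$$

By (4.2),
$$F(k)\le\max\big\{F(k-1)+C\Delta/k^2,\ F(\lceil k/2\rceil)+Cg(k)\big\}.$$
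Iterate from $k=n$. Steps of the first kind contribute at most $C\Delta$ in total. Steps of the second kind occur a bounded number of times in each dyadic range of $k$. The dyadic sum of the first term of $g$ is dominated by $k\approx n$, and that of the second by $k\approx m/\Delta$. Thus
$$F(n)\le C\sqrt{mn\log(2+m/n)}+C\sqrt{m\Delta\log(2+m/\Delta)}.$$
The result follows because $t\log(2+1/t)$ is increasing. ∎

Combining this with (2.4) answers half of our question.

**Corollary 4.5.** *For every degree sequence, both $\mathbb E[q^1]$ and $\mathbb E|q^0-q(\hat{\boldsymbol\Omega})|$ are at most $C\sqrt{\varepsilon\log(2+1/\varepsilon)}$.*

**Remark 4.6.** Theorem 4.4 is optimal in $\varepsilon$ up to the logarithm. For $d$-regular sequences with $d\le(n-1)/2$, integrality forces each row of $\mathbf R$ to have squared length at least $d/2$. Khintchine's inequality then gives $\|\mathbf R\|\ge cn\sqrt d\ge cm\sqrt\varepsilon$.

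Both terms of $\varepsilon$ are needed for $q^1$ to vanish. If every degree is $1$, then $q^1\to1$. If $n=4$ and every degree is $d\to\infty$, then $w_{12}/d$ has a nondegenerate limit with mean $\frac13$, and $q^1\ge w_{12}/d-\frac13$.

## 5. Modularity of the Uniform Model

### 5.1. A Latent Geometry

From now on $\varepsilon$ is small, so $\mathbf d$ is interior. It is convenient to delete node $1$ and restore the diagonal. Let $\mathbf Z=(z_{ij})_{i,j\ge2}$, padded with zeros when compared with $\hat{\boldsymbol\Omega}$. By (2.2) and Cauchy–Schwarz,
$$\|\mathbf Z-\hat{\boldsymbol\Omega}\|_1\le2d_1+\sum_{j\ge2}\frac{d_j}{j-1}\le C\sqrt{md_1}\le Cm\sqrt\varepsilon.\tag{5.1}$$
Definition 2.2 gives $|q(\mathbf A)-q(\mathbf A')|\le6\|\mathbf A-\mathbf A'\|_1/\|\mathbf A\|_1$. Hence
$$\mathbb E|q^0-q(\mathbf Z)|\le C\sqrt{\varepsilon\log(2+1/\varepsilon)}.\tag{5.2}$$

Let $\delta_i$ be the row sums of $\mathbf Z$, and let $M$ be their total. Define the probability measures $\pi_i=\delta_i/M$ and $\nu_{ij}=z_{ij}/M$, and the coordinates
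$$\rho_i=\operatorname{artanh}x_i,\qquad\lambda_i=\log\big(1+\delta_i/\sqrt M\big).$$
Then $e^{2\rho_i}=1+2u_i$, and (2.1) becomes
$$z_{ij}=\frac{u_iu_j}{1+u_i+u_j}=\frac{\sinh\rho_i\,\sinh\rho_j}{\cosh(\rho_i-\rho_j)}.\tag{5.3}$$
The nodes thus lie on a line, and edges are exponentially penalized by their length. The next lemma relates this geometry to the degrees.

**Lemma 5.1.**

(a) *The matrix $\mathbf B=(\nu_{ij}-\pi_i\pi_j)$ is positive semidefinite, and $\nu_{ij}\ge\pi_i\pi_j\operatorname{sech}(\rho_i-\rho_j)$.*

(b) *For $i<j$, we have $0\le\lambda_i-\lambda_j\le2(\rho_i-\rho_j)$.*

(c) *For each $j$ and all $a,b>0$,*
$$\pi\{i:\rho_i-\rho_j>a,\ \lambda_i-\lambda_j\le b\}\le\frac{4e^b(e^b-1)}{\sinh^2a}.$$

(d) *For $t\ge0$, we have $\nu\{(i,j):|\lambda_i-\lambda_j|>t\}\le C(1+t)e^{-t}$.*

*Proof.* The expansion $z_{ij}=\sum_{r\ge1}x_i^rx_j^r$ shows that $\mathbf Z$ is positive semidefinite. Cauchy–Schwarz gives $(\mathbf v^T\boldsymbol\delta)^2\le M\,\mathbf v^T\mathbf Z\mathbf v$, which is the first claim of (a). In particular $\delta_i^2\le Mz_{ii}=M\sinh^2\rho_i$. The second claim now follows from (5.3).

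For (b), write $\delta_i=\delta(u_i)$, where
$$\delta(u)=\sum_l\frac{uu_l}{1+u+u_l}.$$
This function is increasing and concave, with $\delta(0)=0$ and $\delta'(0)=\sum_lx_l\le\sqrt M$. Thus $(1+2u)\delta'(u)\le\sqrt M+2\delta(u)$. So $\log(\sqrt M+\delta(u))$ increases no faster than $\log(1+2u)$.

For (c), call the set $S$ and suppose it is nonempty. Put $u=u_j$ and $w=\min_{i\in S}u_i$, so that $1+2w\ge e^{2a}(1+2u)$. Each $l\in S$ contributes to $\delta(w)-\delta(u)$ the amount
$$\frac{u_l(1+u_l)(w-u)}{(1+w+u_l)(1+u+u_l)}\ge\frac{w(w-u)}{2(1+2w)}\ge\frac{1+2u}2\sinh^2a.$$
The other contributions are nonnegative, and $\delta(w)-\delta(u)\le(e^b-1)(\sqrt M+\delta_j)$. This bounds $|S|$. Each $i\in S$ has $\delta_i\le e^b(\sqrt M+\delta_j)$, so
$$\pi(S)\le\frac{2e^b(e^b-1)}{\sinh^2a}\cdot\frac{(\sqrt M+\delta_j)^2}{M(1+2u)}.$$
The last factor is at most $2$, because $\delta_j^2\le Mz_{jj}\le Mu$.

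For (d), we may assume $R=e^t\ge2$. If $\lambda_i-\lambda_j>t$, then $i<j$, $\delta_i\ge R\delta_j$ and $\delta_i\ge(R-1)\sqrt M$.

Consider first the pairs with $u_j\ge1$. For these, $\delta_j\ge(j-1)z_{jj}\ge ju_j/6$, so $z_{ij}\le6\delta_j/j$. Those with $i\le j/R$ have total weight at most $6M/R$. The others have total weight at most
$$\sum_i\sum_{i<j<Ri}\frac{6\delta_i}{Rj}\le\frac{6M\log R}R.$$

For the pairs with $u_j<1$, note that (5.3) gives $\big(\sum_{u_j<1}u_j\big)^2\le3M$. There are at most $\sqrt M/(R-1)$ choices of $i$, and $z_{ij}\le u_j$. These pairs have total weight at most $\sqrt3M/(R-1)$. ∎

### 5.2. Limits of the Standard Modularity

Recall the variable $\Gamma$ from (1.1), whose law depends only on the degrees.

**Theorem 5.2.** *Consider any sequence of degree sequences with $\varepsilon\to0$.*

(a) *$q^0\to0$ in probability if and only if $\Gamma\to0$ in probability.*

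(b) *$q^0\to1$ in probability if and only if $\Gamma\to\infty$ in probability.*

(c) *Suppose $\Gamma$ converges in law on $[0,\infty]$ to a variable that equals $\infty$ with probability $p$ and $0$ otherwise. Then $q^0\to p$ in probability.*

*Proof.* By (5.2), we may replace $q^0$ by the deterministic quantity $q=q(\mathbf Z)$. By (5.1), $M/2m\to1$, the law of $I$ approaches $\pi$ in total variation, and $\delta_I/d_I\to1$ in probability. We may therefore also replace $\Gamma$ by $|\lambda_I-\lambda_J|$, with $I$ and $J$ drawn independently from $\pi$.

For a lower bound, cut the $\lambda$-axis with a uniformly shifted grid of spacing $K$. Points at distance $s$ are separated with probability $1\wedge(s/K)$. The score of a partition is the $\pi\otimes\pi$-mass of separated pairs minus their $\nu$-mass. Lemma 5.1(d) gives $\sum\nu_{ij}|\lambda_i-\lambda_j|\le C$, so
$$q\ge\mathbb P(\Gamma>K)-C/K.\tag{5.4}$$

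For an upper bound, every partition scores at most $1-\sum_{i,j}\nu_{ij}\wedge\pi_i\pi_j$. Parts (a) and (c) of Lemma 5.1 yield, for all $a,b>0$,
$$1-q\ge\mathbb E\operatorname{sech}(\rho_I-\rho_J)\ge\operatorname{sech}(a)\left[\mathbb P(\Gamma\le b)-\frac{8e^b(e^b-1)}{\sinh^2a}\right].\tag{5.5}$$

To prove (c), pass to the limit in both bounds. Let $K\to\infty$ in (5.4). In (5.5), let $b\to0$ and then $a\to0$. The cases $p=0$ and $p=1$ give the "if" directions of (a) and (b).

Suppose $\Gamma\not\to\infty$. Then for some $b$, the probability $\mathbb P(\Gamma\le b)$ is bounded away from zero along a subsequence. Taking $a$ large in (5.5) shows that $q\not\to1$. This completes (b).

Finally, suppose $\mathbb P(\Gamma>b)\ge5\gamma>0$ along a subsequence, for some $b>0$. Then the lower and upper $\gamma$-quantiles of $\lambda_I$ differ by more than $b$. This gives sets $S^+$ and $S^-$, each of $\pi$-mass at least $\gamma$, whose $\lambda$-values are separated by $b$.

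Put $y_i=1+2u_i$. By Lemma 5.1(b), $y_i\ge e^by_j$ for $i\in S^+$ and $j\in S^-$. For $i,i'\in S^+$ and $j,j'\in S^-$, (5.3) gives
$$\frac{z_{ij}z_{i'j'}}{z_{ii'}z_{jj'}}=1-\frac{(y_i-y_{j'})(y_{i'}-y_j)}{(y_i+y_j)(y_{i'}+y_{j'})}\le\operatorname{sech}^2(b/2).$$
Clearing the denominator and summing, we obtain
$$\nu(S^+\times S^-)^2\le\operatorname{sech}^2(b/2)\,\nu(S^+\times S^+)\,\nu(S^-\times S^-).\tag{5.6}$$

The rows of $\mathbf B$ sum to zero, so the partition $\{S,S^c\}$ scores $2\mathbf B(S,S)$. Since $\mathbf B$ is positive semidefinite, $|\mathbf B(S,T)|\le q/2$ for all $S$ and $T$. If $q\to0$, we could replace $\nu$ by $\pi\otimes\pi$ in (5.6) and conclude that $1\le\operatorname{sech}^2(b/2)$. This contradiction completes (a). ∎

The partitions used in (5.4) simply sort the nodes into bands by degree. In case (c), asymptotically optimal communities can therefore be written down before the multigraph is sampled.

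### 5.3. Application: Zipf Degree Sequences

One of the synthetic sequences in [4] has degrees $2\xi_1,\dots,2\xi_n$, where the $\xi_i$ are independent and $\mathbb P(\xi_i=k)=k^{-2}/\zeta(2)$.

**Corollary 5.3.** *For these degrees, $\mathcal G_{\mathbf d}$ is nonempty with probability tending to $1$ as $n\to\infty$, and*
$$q^0\to\tfrac34,\qquad q^1\to0$$
*in probability. The modularity of the configuration model with the same degrees tends to $0$.*

*Proof.* For $0<\gamma\le1$, the sum of those $\xi_i$ that are at most $n^\gamma$ has mean $(\gamma+o(1))\,n\log n/\zeta(2)$ and variance $O(n^2)$. With high probability no $\xi_i$ exceeds $n\sqrt{\log n}$. Those between $n$ and $n\sqrt{\log n}$ have expected sum $O(n\log\log n)$.

Consequently, in probability, $m\sim n\log n/\zeta(2)$ and $\varepsilon\to0$. In particular $d_1\le m$ with high probability, so $\mathcal G_{\mathbf d}\ne\emptyset$. Also, the conditional law of $\log d_I/\log n$ given $\mathbf d$ tends to the uniform law on $[0,1]$. By passing to subsequences, we may treat these limits as almost sure.

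Now $\sqrt{2m}=n^{1/2+o(1)}$. With limiting probability $\frac14$, the exponents of $d_I$ and $d_J$ are both below $\frac12$, and $\Gamma\to0$. Otherwise $\Gamma$ has order $\log n$. Apply Theorem 5.2(c), Corollary 4.5 and Proposition 2.3. ∎

### 5.4. The Worst Case

We finally ask how close to $1$ the null modularity can come. We bound $\varepsilon$ so that the answer is unaffected by fluctuations.

**Theorem 5.4.** *Over degree sequences on $n$ nodes with $\varepsilon\le(\log n)^{-2}$,*
$$\sup_{\mathbf d}\mathbb E[q^0]=1-(1+o(1))\frac{\log\log n}{\log n}.$$

*Proof.* Let $h=\log\log n/\log n$. The error in (5.2) is $o(h)$, so it suffices to study $q(\mathbf Z)$.

*Upper bound.* Consider a partition with score at least $1-2h$. The pairs it separates have $\nu$-mass at most $2h$. Let $X_j=x_2+\dots+x_j$ and $\gamma=h\log\log n$. Call $j$ *good* if the nodes $i\le j$ in its own part have total $x$-weight at least $(1-\gamma)X_j$.

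By (2.3), $x_iu_j/2\le z_{ij}\le x_iu_j$ for $i\le j$. If $j$ is not good, then at least a fraction $\gamma/2$ of $\sum_{i\le j}\nu_{ij}$ comes from separated pairs. The pairs whose larger index is not good therefore have mass $O(h/\gamma)=o(1)$. It follows that the parts containing a good node have total $\pi$-mass $1-o(1)$.

If $j<j'$ are good and lie in different parts, then $(1-\gamma)X_j\le\gamma X_{j'}$. Since $X_n\le nX_2$, the number of parts containing a good node is at most
$$1+\frac{\log n}{\log((1-\gamma)/\gamma)}=\frac{1+o(1)}h.$$
Cauchy–Schwarz gives $\sum_S\pi(S)^2\ge(1-o(1))h$, which proves the upper bound.

*Lower bound.* Let $R=\log n\,\log\log n$, and let $K$ be the largest integer with $n/R^K\ge\log^2n$. Then $K\sim1/h$. Form classes of sizes $n_l=\lfloor n/R^l\rfloor$ for $1\le l\le K$, and put the remaining $n_0$ nodes in class $0$.

Let $T\ge n^3$ be a common multiple of the class sizes, and give each node in class $l$ degree $2T/n_l$. All classes have the same total degree. For large $n$ we have $\varepsilon\le(\log n)^{-2}$, every degree exceeds $\sqrt{2m}$, and degrees in different classes differ by a factor of at least $R/2$.

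By (5.1), the nodes with $\delta_i\notin[d_i/2,2d_i]$ have $\pi$-mass $O(\sqrt\varepsilon)=o(h)$. Any two other nodes in different classes satisfy $|\lambda_i-\lambda_j|\ge\log R-C$. By Lemma 5.1(d), the partition into classes separates $\nu$-mass $O(R^{-1}\log R)+o(h)=o(h)$. Also
$$\sum_S\pi(S)^2=\frac1{K+1}+O(\sqrt\varepsilon).$$
This partition therefore scores $1-(1+o(1))h$. ∎

## 6. Discussion

Under the uniform model, a large Newman–Girvan modularity is not by itself evidence of community structure, however many edges are observed. Heterogeneity among degrees of order $\sqrt m$ or larger is enough to produce it. The substitution proposed in [4] removes the effect for every degree sequence with $\varepsilon\to0$. This guarantee does not use the regularity conjecture behind the error bounds of that paper. For the standard objective, Corollary 4.5 identifies $q(\hat{\boldsymbol\Omega})$ as the appropriate baseline.

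We have not optimized constants or run simulations. In the Zipf case $\varepsilon$ decays only logarithmically, so $3/4$ should not be read as a numerical prediction for a few hundred nodes.

Several questions remain. We expect that the logarithm in Theorem 4.4 can be removed. We do not know whether degree bands are asymptotically optimal outside the setting of Theorem 5.2(c); if so, the baseline could be approximated by dynamic programming. Finally, the proof of Theorem 3.1 relies on the overlap between one-step and two-step transitions. A bipartite graph has no such overlap, so contingency tables and directed multigraphs require another argument.

## Appendix A. Proof of Proposition 2.3

We may assume $d_1\le m/2$. Let $c_l$ count the stub matchings with $l$ loops. Choose a loop and an edge avoiding its node, and re-pair the four stubs in either of two ways. There are at least $lm$ such moves, and each removes one or two loops.

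A move is determined by its result and the two stubs of the loop. There are at most $\sum_i\binom{d_i}2\le md_1$ choices for those stubs. Hence
$$lc_l\le d_1(c_{l-1}+c_{l-2}).$$
The coefficients of $\exp(d_1(t+t^2/2))$ satisfy this recursion with equality. A uniform matching is therefore loopless with probability at least $e^{-3d_1/2}$.

Let $\mathbf A$ be the adjacency matrix of the unconditioned matching, with loops counted twice. For a sign vector $\mathbf v$,
$$\mathbb E[\mathbf v^T\mathbf A\mathbf v]=\frac{(\mathbf v^T\mathbf d)^2-2m}{2m-1}\le\frac{(\mathbf v^T\mathbf d)^2}{2m}.$$
Re-pairing two edges changes $\mathbf v^T\mathbf A\mathbf v$ by at most $8$. Azuma's inequality for the pair-exposure martingale bounds the probability of an upward deviation $t$ by $e^{-ct^2/m}$. The random-sign identity preceding (2.4) and a union bound now give
$$\mathbb P\big(2m\,q(\mathbf A)>t\mid\text{no loops}\big)\le2^ne^{3d_1/2-ct^2/m}.$$
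Integrating in $t$ completes the proof. ∎

## Appendix B. Proof of Lemma 4.2

Let $S_t=\sum_{i\le t}(Y_i-\mathbb EY_i)$ and $v_t=\operatorname{Var}S_t$. The individual variances are within a factor $\alpha^2$ of one another, so $v_k/v_1\le k\alpha^2$.

A geometric variable of variance $s$ has fourth cumulant $s+6s^2$. If $v_t\ge1$, it follows that $\mathbb ES_t^4\le10v_t^2$. Hölder's inequality gives $\mathbb E|S_t|\ge\sqrt{v_t/10}$, so the negative part of $S_t$ has mean at least $\sqrt{v_t/40}$. By the Paley–Zygmund inequality,
$$\mathbb P\big(S_t\le-\sqrt{v_t}/14\big)\ge1/160.$$

Let $t_1$ be the first index with $v_t\ge1$. Let $t_{l+1}$ be the first index with $v_t>(1+\frac1{400})v_{t_l}$. When no such index exists, use $k+1$ and stop. There are at most $C\log(2k\alpha)$ indices $t_l\le k$. Consider the following events.

- $Y_t=0$ for all $t<t_1$. These means sum to less than $1$, so this has probability at least $e^{-1}$.
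- For a given $l$, $S_{t_l}\le-\sqrt{v_{t_l}}/14$. This has probability at least $1/160$.
- For a given $l$, $S_t-S_{t_l}\le\sqrt{v_{t_l}}/14$ for all $t_l<t<t_{l+1}$. By Kolmogorov's inequality, this has probability at least $1-\frac{196}{400}>\frac12$.

Together these events imply $S_t\le0$ for every $t$. Each is decreasing in the independent variables $Y_i$. By Harris's inequality, their intersection has probability at least the product of their probabilities, which is at least $(2k\alpha)^{-C}$. ∎
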